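# A Short Proof of Total Disclosure in Optimal Anonymized and Diversified Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher who releases the most useful table allowed by a privacy requirement also reveals that every more useful table violates it. Fang and Chang showed that, for all $k\ge\ell\ge2$, this can expose a sensitive value with certainty. In their setting the requirement is $k$-anonymity with entropy $\ell$-diversity, attributes are generalized by partitioning their domains, and the number of `*`'s is minimized. We give a simpler proof of their theorem. We keep their three-block layout, but fill one block by an extremal choice. A single comparison then replaces their seven cases and their entropy lemma, and it recovers the entire original table.

**Key words:** Data dissemination, $k$-anonymity, $\ell$-diversity, total disclosure

## 1 Introduction

Before personal records are published, identifying attributes are often made less precise, for instance by writing `*` in place of some digits. Records that become indistinguishable form a block. The requirement of $k$-anonymity asks for large blocks, and $\ell$-diversity asks for varied sensitive values in each block. Since every `*` loses information, it is natural to meet these requirements with as few as possible.

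Fang and Chang [3, Theorem 1] showed that this optimization can defeat its purpose. For all $k\ge\ell\ge2$, they construct a generalized table that is optimal for only one original. Their proof divides the candidate originals into seven cases. It uses a lemma on when a block with exactly $\ell$ values is diverse, and it needs several enlarged, non-uniform blocks to remain diverse.

We avoid these verifications by letting the privacy requirement choose the table. Only one sensitive value is allowed to repeat, so a block is described by two numbers. We select a pair that fails the requirement, with the first number minimal and then the second maximal. The other relevant blocks then meet the requirement automatically. All we need to know about entropy is its value on a uniform distribution and two limits.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 defines disclosure, gives an example and proves the theorem. Section 5 concludes.

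## 2 Related Work

The notion of $k$-anonymity is due to Samarati and Sweeney [5, 6], and $\ell$-diversity to Machanavajjhala et al. [4]. Wong et al. [7] introduced the minimality attack, which exploits the knowledge that a table has not been generalized unnecessarily. Zhang et al. [9] studied adversaries who know the publishing algorithm, and Cormode et al. [2] analyzed which algorithms resist minimality attacks.

Xiao et al. [8, Example 2] give a small instance of certain disclosure from an optimal table. It has $\ell=2$, uses different measures of diversity and utility, and supplies the adversary with a list of quasi-identifiers. Cohen [1] recovers records from minimal $k$-anonymized tables, for suitable high-dimensional distributions and hierarchies under local recoding. These results concern other models.

The closest work is [3], which contains the only earlier proof of the theorem that we know. From it we take the two-bit attribute, the blocks `11`, `10` and `0*`, and the idea of excluding a candidate original by a cheaper merge. Our contribution is the extremal choice of sensitive values, together with block sizes that let one merge handle every candidate. No result of [3] is used in the proof.

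## 3 Background and Notations

We work in the model of [3]. The theorem asserts that a table exists, so it suffices to describe tables with one non-sensitive attribute, the *quasi-identifier*, and one *sensitive* attribute. Tuples may repeat, and their order is irrelevant.

### 3.1 Generalization

The quasi-identifier has domain $\{\mathtt{00},\mathtt{01},\mathtt{10},\mathtt{11}\}$. A *generalization* partitions this domain and replaces each quasi-identifier value by its class. A class is written with a `*` in each position where its members differ. The tuples in one class, if there are any, form a *block*. As in the construction of [3], sensitive values are published unchanged.

### 3.2 $k$-anonymity and $\ell$-diversity

Call a block *good* if it has at least $k$ tuples and

$$-\sum_v p_v\log p_v\ \ge\ \log\ell ,$$

where $p_v$ is the fraction of its tuples with sensitive value $v$. Otherwise call it *bad*. Logarithms are in base 2. A table is $k$-anonymized and entropy $\ell$-diversified exactly when all its blocks are good. We call such a table *admissible*.

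### 3.3 Optimal Generalized Table

The *cost* of a generalized table is its number of `*`'s, and its utility is the negative of its cost. An admissible generalization of $T$ with least cost is *optimal* for $T$. We write $\mathcal G^{-1}(T^*)$ for the set of ungeneralized tables for which $T^*$ is optimal, ties included.

**Remarks.** One may allow all partitions, or only those in which each class consists of all strings matching its pattern. The proof covers both conventions, since it constructs only partitions of the second kind and its lower bound holds for all partitions. Allowing `*`'s in the sensitive attribute would also change nothing, since they add cost and cannot raise entropy.

## 4 Information Leakage

### 4.1 Formulation of Leakage

An adversary knows a person's quasi-identifier $q$ and sees $T^*$. The *posterior belief* $\beta_{q,s}$ is the fraction of tuples with sensitive value $s$ in the block matching $q$. The *enhanced belief* $\gamma_{q,s}$ is the probability that the person has value $s$, given also that the original lies in $\mathcal G^{-1}(T^*)$. Following [3], $T^*$ suffers *total disclosure* if, for some $q$ and $s$,

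$$\beta_{q,s}<\gamma_{q,s}=1 .$$

We will show that $\mathcal G^{-1}(T^*)$ is a single table whose only optimum is $T^*$. Hence neither the weights that the adversary gives to candidate tables nor the publisher's rule for breaking ties plays any role.

### 4.2 Results for $\ell$-diversified Tables

**Example.** Table 1 shows our construction for $k=\ell=2$.

**Table 1.** A released table of cost 17. No illness other than cancer occurs twice.

| Block | Tuples with cancer | Other tuples |
|---|---|---|
| `11` | 0 | 8 |
| `10` | 6 | 2 |
| `0*` | 1 | 16 |

In the original, one of `00` and `01` occurs at most 8 times. Merging it with the block that has the same last bit would cost at most 16, so this merge must violate the requirement. That happens only if the cancer tuple alone joins block `10`, lowering its entropy from about $1.06$ to about $0.99$. So exactly one person has quasi-identifier `00`, and that person has cancer.

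**General Result.** The following is Theorem 1 of [3], with the recovery of the whole table made explicit.

**THEOREM 1** *For all $k\ge\ell\ge2$, there is a table $T_0$ with a unique optimal $k$-anonymized and entropy $\ell$-diversified generalization $T^*$, such that $\mathcal G^{-1}(T^*)=\{T_0\}$ and $T^*$ suffers total disclosure.*

**Proof:**

*The table.* Fix a sensitive value $s$. Every other sensitive value will occur at most once in the whole table. A set of tuples has *type* $(i,j)$ if $i$ of them have value $s$ and $j$ do not. Its size is $i+j$ and, with $0\log0=0$, its entropy is

$$H(i,j)=\log(i+j)-\frac{i\log i}{i+j}.$$

Thus we may speak of good and bad types.

Consider the types with $j\ge k$. Some are bad, since $H(i,k)\to0$ as $i\to\infty$. For each $i$ only finitely many are bad, since $H(i,j)\to\infty$ as $j\to\infty$. Among these bad types, choose $(a,b)$ with $a$ as small as possible, and then $b$ as large as possible. We have $a\ge2$, because $k$ or more tuples with distinct values form a good block. By this choice,

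$$(a,b)\text{ is the only bad type }(i,j)\text{ with } i\le a \text{ and } j\ge b. \tag{1}$$

Let $n=a+b-1$, and define $T_0$ and $T^*$ by Table 2. The blocks of $T^*$ have types $(0,n)$, $(a-1,b)$ and $(1,2n)$, so they are good by (1). The cost of $T^*$ is $2n+1$.

**Table 2.** The original table $T_0$ and the released table $T^*$.

| Value in $T_0$ | Value in $T^*$ | Tuples with $s$ | Other tuples | Total |
|---|---|---|---|---|
| `11` | `11` | $0$ | $n$ | $n$ |
| `10` | `10` | $a-1$ | $b$ | $n$ |
| `00` | `0*` | $1$ | $0$ | $1$ |
| `01` | `0*` | $0$ | $2n$ | $2n$ |

*The released table is the unique optimum.* Take an admissible generalization of $T_0$ with cost at most $2n+1$. The class of `00` does not contain `11`, as that would cost at least $2(n+1)$. It is neither $\{\mathtt{00}\}$ nor $\{\mathtt{00},\mathtt{10}\}$, as the types $(1,0)$ and $(a,b)$ are bad. So it contains `01`. The $2n+1$ tuples with `00` or `01` already account for all the allowed cost, so `10` and `11` are left unchanged. The generalization is therefore $T^*$.

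*There is no other original.* Let $T\in\mathcal G^{-1}(T^*)$. It can differ from $T_0$ only in how the $2n+1$ tuples of block `0*` are divided between `00` and `01`. One of these two values, say $\mathtt 0x$, occurs at most $n$ times in $T$, possibly not at all. Generalize $T$ by merging $\mathtt 0x$ with $\mathtt 1x$ and leaving the other two values unchanged. This costs at most $2n$, less than $T^*$, so one of the resulting blocks is bad.

Each resulting block contains block `11`, block `10`, or at least $n+1$ tuples of block `0*`. So it has at least $b$ tuples without $s$. It has at most $a$ tuples with $s$, since the whole table has only $a$. By (1), the bad block has type $(a,b)$, and thus holds every occurrence of $s$. As $a\ge2$, it consists of block `10` and the one tuple of block `0*` with value $s$. Hence $x=\mathtt 0$, and this tuple is the only one with `00` in $T$. That is, $T=T_0$.

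In $T_0$, the only tuple with quasi-identifier `00` has value $s$. Therefore

$$\beta_{\mathtt{00},s}=\frac1{2n+1}<1=\gamma_{\mathtt{00},s}. \qquad\square$$

**Remarks.** Choosing $(a,b)$ among the types with $j\ge K$, for a large $K\ge k$, makes the posterior belief arbitrarily small. The proof also applies unchanged to any real $\ell$ with $1<\ell\le k$.

It further applies to the form of $\ell$-diversity used in [8], where no value may occupy more than a $1/\ell$ fraction of a block. Only four facts about good blocks were used, and all hold for that form:

- a single tuple is bad;
- $k$ or more tuples with distinct values are good;
- $(i,k)$ is bad for large $i$;
- for each fixed $i$, the type $(i,j)$ is good for large $j$.

## 5 Conclusion

The total disclosure theorem of Fang and Chang follows from one extremal choice and a count of `*`'s. The choice leaves exactly one way for a cheaper generalization to fail, so an adversary who knows that it failed can recover the original. We have not tried to minimize the number of tuples, and our table may be larger than theirs.
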